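\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\|#1\|}

\title{FedCut: Doubly Adaptive Federated Learning with Sampled Clients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
FedDuA adapts the server update in federated learning to both client heterogeneity and anisotropy. Its convergence theorem requires full participation and exact gradients, and its worst-case error after $T$ rounds is at least of order $1/T$. We propose a server rule, \emph{FedCut}, that uses only averaged local updates, and analyze it with $S$ sampled clients per round and stochastic local gradients. Suppose that the losses are convex and $L$-smooth, and that the global curvature is bounded by an unknown matrix with eigenvalues $Lj^{-\beta}$, $\beta\ge0$. Up to logarithms, FedCut has error
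\[
\frac{LD^2}{T^{2+\beta/2}}+\frac{LD^2}{ST}+\frac{\sigma D}{\sqrt{ST}},
\]
where $D$ bounds the initial distance and $\sigma$ is the noise at the optimum. The last two terms are optimal, and the first improves on accelerated minibatch SGD for every $\beta>0$. For overparameterized problems the exponent $2+\beta/2$ becomes $2+\beta$. In that case a lower bound for randomized servers shows that the number of rounds is minimax optimal, up to logarithms, for every spectrum and every cohort size.
\end{abstract}

\section{Introduction}
In cross-device federated learning (FL), a server contacts a random cohort of stateless clients in each round. Each client takes a few SGD steps and returns its displacement~\cite{fedavg}. Training is slow when the clients disagree, and also when the curvature differs greatly between directions. FedExP~\cite{fedexp} addresses the first difficulty by extrapolation, and FedOpt~\cite{fedopt} addresses the second by preconditioning. Takakura, Liew and Hasegawa~\cite{feddua} combined the two through mirror descent. Their method, FedDuA, changes only the server.

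The theory of FedDuA has two limitations. First, it assumes that every client participates in every round and computes exact gradients. Both \cite{fedexp} and \cite{feddua} leave sampling open, because the global learning rate is correlated with the update it multiplies. Second, the worst-case rate is no better than $1/T$, even when the Hessian has rank one (Section~\ref{sec:prelim}).

With sampling and with noise bounded only at the optimum, the best guarantee we know is that of accelerated minibatch SGD~\cite{ws21,ijll}. Its two statistical terms decrease with the cohort size, but its optimization term is of order $1/T^2$ however anisotropic the problem is. Cutting-plane methods can exploit a small number of highly curved directions. However, a cut is nonlinear in the gradient, and averaging until every cut is accurate multiplies the statistical cost by the number of cuts. This leads to our question: \emph{can a server exploit unknown anisotropy from noisy cohort averages while keeping the optimal statistical error?} We show that it can.

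\paragraph{Main contributions}
\begin{itemize}
\item We propose FedCut, a mirror descent server that modifies its own mirror map by occasional randomized cuts. Clients compute and send the same quantities as in FedAvg.
\item We prove convergence under client sampling and local SGD, with no assumption of bounded iterates or uniformly bounded variance (Theorem~\ref{thm:upper}). Up to logarithms, the largest curvature in the accelerated rate can always be replaced by the $\sqrt T$-th largest, and by the $T$-th largest for overparameterized problems.
\item We prove a lower bound over all $T$ rounds for randomized servers with local steps (Theorem~\ref{thm:lower}). It matches the upper bound, up to logarithms, for overparameterized problems and whenever the statistical terms dominate. A gap remains at intermediate noise levels.
\end{itemize}

\begin{table}[t]
\centering
\caption{Worst-case error for curvature spectrum $Lj^{-\beta}$ in high dimension, omitting logarithms. Here $\mathcal S=LD^2/(ST)+\sigma D/\sqrt{ST}$, assumed to be at most $LD^2$.}
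\begin{tabular}{lcl}
\toprule
Method & Sampling & Error\\
\midrule
FedExP~\cite{fedexp}, FedDuA~\cite{feddua} & & at least $LD^2/T$\\
Accelerated minibatch SGD~\cite{ws21,ijll} & \checkmark & $LD^2/T^2+\mathcal S$\\
FedCut, any $\sigma$ & \checkmark & $LD^2/T^{2+\beta/2}+\mathcal S$\\
FedCut, $\sigma=0$ & \checkmark & $LD^2/T^{2+\beta}+\mathcal S$\\
Lower bound, any $\sigma$ & \checkmark & $LD^2/T^{2+\beta}+\mathcal S$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Other Related Work}
\paragraph{Adaptive Federated Methods}
Li, Acharya and Richt\'arik~\cite{fedexprox} analyze extrapolation with partial participation for proximal clients under interpolation. AdaFed~\cite{adafed} adapts to the smoothness class and has an optimization term of order $1/T$. Hessian similarity between clients gives other improvements~\cite{patel}, but we do not assume it.

\paragraph{Spectral Rates and Cutting Planes}
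With exact gradients, Liu et al.~\cite{liu} minimize $\mu$-strongly convex quadratics in $\tilde O(\min_k\{k+\sqrt{\lambda_k/\mu}\})$ queries, and treat other functions under a Lipschitz Hessian. Accelerated quasi-Newton methods also learn curvature from exact gradients~\cite{jm,mp}. Acceleration and cuts are combined for exact oracles in \cite{politician,alldim}. In particular, \cite{alldim} uses a regularized determinant and an alternative between descending and cutting, as we do. Marsden et al.~\cite{marsden} give a stochastic cutting-plane method whose cost depends on the ambient dimension. Our contribution is to obtain a dimension-free spectral gain and the optimal statistical terms together, for general convex losses.

\paragraph{Notation}
We write $\norm{x}_G=\sqrt{x^\top Gx}$, $a_+=\max\{a,0\}$, $\log_+a=(\log a)_+$, and $a/0=\infty$ for $a>0$. The constants $c,C$ and those in $O(\cdot)$ are absolute unless a subscript says otherwise.

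\section{Problem Formulations and Preliminaries}\label{sec:prelim}
We minimize $F=\frac1M\sum_{i=1}^MF_i$ on $\R^d$, where $F_i(w)=\E_{z\sim\mathcal D_i}f_i(w,z)$. The initial model is $0$, and $w^*$ is a minimizer with $\norm{w^*}\le D$. Let $\delta(w)=F(w)-F(w^*)$.

\paragraph{FedAvg}
In one round the server sends a point $w$ to $S$ clients, drawn independently and uniformly. Each takes $\tau$ SGD steps from $w$, with learning rate $\eta_l$ and independent samples, and returns its displacement $\Delta_i$. Let $\bar\Delta$ be the cohort average. We call $g=-\bar\Delta/(\eta_l\tau)$ the \emph{response} at $w$ and write $\bar g(w)=\E g$. Full participation with exact gradients is included as the case $S=\infty$.

\begin{assumption}[Smoothness and noise at the optimum]\label{as:noise}
Each $f_i(\cdot,z)$ is convex and $L$-smooth, and
\[
\frac1M\sum_i\norm{\nabla F_i(w^*)}^2\le\sigma_*^2,\qquad
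\frac1M\sum_i\E_z\norm{\nabla f_i(w^*,z)-\nabla F_i(w^*)}^2\le\sigma_l^2 .
\]
\end{assumption}
For exact gradients these are the conditions on the losses in \cite{feddua}. Put $\sigma^2=\sigma_*^2+\sigma_l^2/\tau$. For a random client, the vector $a=\frac1\tau\sum_{k<\tau}\nabla f_i(w^*,z_k)$ has mean zero and $\E\norm a^2\le\sigma^2$. Let $\sigma_{\rm op}\le\sigma$ be any number with $\E aa^\top\preceq\sigma_{\rm op}^2I$. The choice $\sigma_{\rm op}=\sigma$ is always valid, and a smaller one is valid when the clients disagree in many directions.

\begin{assumption}[Curvature envelope]\label{as:H}
For some $0\prec H\preceq LI$, unknown to the server, and all $u,w$,
\[
F(u)\le F(w)+\ip{\nabla F(w)}{u-w}+\tfrac12\norm{u-w}_H^2 .
\]
\end{assumption}
This excludes no problem, since $H=LI$ is always valid. For generalized linear models, a multiple of the second moment of the features bounds the curvature. Let $\lambda_1\ge\dots\ge\lambda_d$ be the eigenvalues of $H$, let $\lambda_j=0$ for $j>d$, and define
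\[
d_H(\lambda)=\sum_{j=1}^d\log_+(\lambda_j/\lambda).
\]

\paragraph{FedDuA}
With a preconditioner $G_t$, FedDuA sets
\[
w_{t+1}=w_t+\eta_g^tG_t^{-1}\bar\Delta_t,\qquad
\eta_g^t=\frac{\frac1{2M}\sum_i\norm{\Delta_i^t}^2}{\norm{\bar\Delta_t}^2_{G_t^{-1}}}.
\]
For $S=\infty$ and $\eta_l\le1/(6\tau L)$, the convergence theorem of \cite{feddua} bounds the error of a weighted average of the iterates by
\[
O\Big(\frac{\mathcal R_T}{\eta_l\tau\sum_t\eta_g^t}+\eta_l\tau\sigma_*^2+\eta_l^2\tau(\tau-1)L\sigma_*^2\Big).
\]
Here $\mathcal R_T$ is the initial Bregman distance to $w^*$ plus the increments caused by changing the mirror map.

No choice of diagonal preconditioners improves the worst case beyond $1/T$. Take identical clients with $F(w)=\frac L{2T}([w]_1-D)^2$. Then $w_{t+1}=w_t+\bar\Delta_t/2$, so each round moves by at most $D/(12T)$. Every average of the first $T$ iterates therefore has error at least $LD^2/(3T)$.

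\section{Generalized Formulation and Proposed Method}
\paragraph{Mirror descent formulation}
The server maintains a log-concave density $p$, whose mean and covariance are always denoted by $\mu$ and $\Sigma$. If $p(w)\propto p_0(w)e^{\ip\vartheta w}$ and $\phi(\vartheta)$ is the log-partition function, then $\mu=\nabla\phi(\vartheta)$. An exponential tilt of $p$ is thus a mirror descent step for $\mu$~\cite{ew}. Multiplying $p$ by any other log-concave factor changes the mirror map. We use four operations, and renormalize $p$ after every change.
\begin{itemize}
\item $\textsc{Tilt}(y,\eta)$ obtains a fresh response $g$ at $y$ and multiplies $p(w)$ by $e^{-\eta\ip gw}$.
\item $\textsc{Cut}(y,v)$ averages $b$ fresh responses at $y$ into $\tilde g$ and multiplies $p(w)$ by $e^{-\ip{\tilde g}{w-y}_+/v}$. This is a soft form of the center-of-gravity cut~\cite{ny}.
\item $\textsc{Project}$ multiplies $p(w)$ by $e^{-\ip\vartheta w}$, where $\vartheta$ minimizes $\log\E_pe^{-\ip\vartheta w}+D\norm\vartheta$. It needs no communication.
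\item $\textsc{Estimate}(y)$ obtains $\ell$ fresh responses at $y$. Around each it takes the smallest ball containing more than half of them, and it returns the response with the smallest radius. This is the robust estimator of \cite{ny,hs}.
\end{itemize}

\paragraph{Proposed Method}
Algorithm~\ref{alg} couples $\mu$ with a model $x$ of weight $A$, as in linear coupling~\cite{ao}. It damps the move when the global learning rate $\eta$ is reduced, as in \cite{carmon}. A matrix $P$ records curvature through space dilation~\cite{shor}. Step sizes and updates use different cohorts, which removes their correlation.

Two further choices keep the cost of noise low. We describe them informally here. Let $\eps$ be the target accuracy and $\nu=\sigma_{\rm op}D/(\sqrt S\eps)$. First, noise in a tilt averages out over the run, while a cut is misplaced by about $\nu\eps/\sqrt b$. We cut only when $p$ has width at least of order $\sqrt b\,\eps$ along the gradient, so $b\approx\nu$ rounds suffice in place of $\nu^2$. Second, deciding whether to move $x$ or to cut would require the sign of $\ip{\bar g(y)}{\mu-y}$, which is expensive to test. In that branch we always move, and we cut with a probability that cancels this unknown quantity in expectation.

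\begin{algorithm}[t]
\caption{FedCut}\label{alg}
\begin{algorithmic}[1]
\REQUIRE $\eps,D,L$ and positive integers $b,m$
\STATE $K=mb$, \ $s^2=D^2/m$, \ $\theta=10^{-7}/\sqrt b$, \ $\alpha_0=m/(\eps K^2)$, \ $\ell=\lceil4\log(600m/\theta^2)\rceil$
\STATE $x\gets0$, \ $p\gets\mathcal N(0,s^2I)$, \ $P\gets s^2I$, \ $A\gets m/(LD^2)$
\WHILE{$A<m/\eps$}
\STATE $\alpha=\min\{A,\sqrt{\alpha_0A}\}$, \ $y=(Ax+\alpha\mu)/(A+\alpha)$, \ $\hat g=\textsc{Estimate}(y)$, \ $v=\norm{\hat g}_\Sigma$
\STATE $\eta=\min\{\alpha,\ m/\ip{\hat g}{\mu-y}_+,\ \theta/v\}$, \ $\gamma=\eta/\alpha$
\IF{$\eta=\alpha$}
\STATE \emph{(advance)} $\textsc{Tilt}(y,\eta)$; \ $x\gets y$; \ $A\gets A+\alpha$
\ELSIF{$\eta\ip{\hat g}{\mu-y}=m$}
\STATE \emph{(retreat)} $\textsc{Tilt}(y,\eta)$
\ELSIF{$\norm{\hat g}_P\le10^{-5}v$}
\STATE \emph{(cut)} $x\gets(1-\gamma)x+\gamma y$; \ with probability $400\theta$, call $\textsc{Cut}(y,v)$
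\ELSE
\STATE $h=P\hat g/(\sqrt b\,\norm{\hat g}_P)$, \ $y'=y-(\alpha/A)h$, \ $\hat g'=\textsc{Estimate}(y')$
\IF{$\ip{\hat g'}h\ge\frac12\ip{\hat g}h$}
\STATE \emph{(descend)} $\textsc{Tilt}(y,\eta)$; \ $x\gets(1-\gamma)x+\gamma y'$
\ELSE
\STATE \emph{(shrink)} $u=\eta(\hat g-\hat g')$; \ $P^{-1}\gets P^{-1}+uu^\top/\norm u_P^2$
\ENDIF
\ENDIF
\STATE \textsc{Project}
\ENDWHILE
\RETURN $x$
\end{algorithmic}
\end{algorithm}

\section{Theoretical Analysis}
\subsection{Minimax Optimality}
The minimax theorem of \cite{feddua} concerns a single update in a given geometry. The following benchmark concerns the whole run.

\begin{theorem}[Lower bound]\label{thm:lower}
Fix $H,L,D,\sigma_*,\sigma_l,\tau,S$ and $T\ge1$, and let $k=96(T+1)$. Consider any randomized server that uses $T$ rounds with $\eta_l\le1/(\tau L)$ and observes every sampled update, without client identities. There is an instance satisfying Assumptions~\ref{as:noise} and~\ref{as:H}, with a suitable number of clients, on which its output $x$ satisfies, with probability at least $3/8$,
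\[
\delta(x)\ge c\left(\frac{\lambda_kD^2}{T^2}+\min\Big\{\lambda_1D^2,\ \frac{LD^2}{ST}+\frac{\sigma D}{\sqrt{ST}}\Big\}\right).
\]
\end{theorem}
The proof is in Appendix~\ref{app:lower}. The statistical terms come from standard two-point arguments (compare \cite{ws21}). The first term uses a smoothed maximum, as in \cite{gn}. We randomize its offsets so that $O(T)$ dimensions suffice against randomized servers and local steps.

\subsection{Convergence Analysis}
For $0<\eps\le LD^2$, define
\[
\kappa=\frac{LD^2}\eps,\qquad n=\frac{\sigma^2D^2}{S\eps^2},\qquad
\nu=\frac{\sigma_{\rm op}D}{\sqrt S\,\eps}\le\sqrt n,\qquad
\omega=\eta_l^2\tau(\tau-1)L^2\Big(1+\frac{\sigma_*^2+\sigma_l^2}{L\eps}\Big).
\]

\begin{theorem}[Convergence]\label{thm:upper}
There is an absolute constant $C$ with the following property. Suppose that Assumptions~\ref{as:noise} and~\ref{as:H} hold, and let
\[
\cK=\underbrace{\frac\kappa S+n}_{\text{sampling}}
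+\underbrace{\min_{\lambda>0}\Big\{(1+\nu)\,d_H(\lambda)+\sqrt{\lambda D^2/\eps}\Big\}}_{\text{curvature}}+\log(2\kappa).
\]
Take $b=1+\lfloor C\nu\rfloor$, any $m$ with $K=mb\ge C^2\cK$, and any $\eta_l>0$ with $\omega\le1/(CK)$. With probability at least $4/5$, FedCut stops within $O(K\log(2K))$ rounds and returns $x$ with $\delta(x)\le30\eps$.
\end{theorem}
The proof is in Appendix~\ref{app:upper}. The algorithm never uses $H$. Given a target and a budget, it succeeds as soon as the budget is large enough for some valid envelope. The condition on $\eta_l$ is void for $\tau=1$. For $\sigma=0$ it holds when $\eta_l\le c/(\tau L\sqrt K)$.

\subsubsection{Benefit of Adaptivity}
\begin{corollary}\label{cor}
In Theorem~\ref{thm:upper} one can take $K=O(\cK)$, and the following hold.
\begin{enumerate}
\item[(a)] For every $k\ge1$, \
$\cK=O\big(\kappa/S+n+\sqrt{\lambda_kD^2/\eps}+(1+\nu)k\log(2\kappa)\big)$.
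\item[(b)] If $\lambda_j\le Lj^{-\beta}$ for all $j$, with $\beta\ge0$, then
\[
\cK=O_\beta\Big(\frac\kappa S+n+\kappa^{\frac1{2+\beta}}(1+\nu)^{\frac\beta{2+\beta}}\Big)
=O_\beta\Big(\frac\kappa S+n+\kappa^{\frac2{4+\beta}}\Big).
\]
\item[(c)] Let $\eps\le c\lambda_1D^2$. A server as in Theorem~\ref{thm:lower} that attains error $30\eps$ with probability $4/5$ on all instances needs $\Omega(\kappa/S+n)$ rounds. If $n\le1$, it needs $\Omega(\cK/\log(2\kappa))$ rounds.
\end{enumerate}
\end{corollary}
The proof is in Appendix~\ref{app:cor}. Omitting logarithms, part (a) says that for every $k\le T$ the error after $T$ rounds is of order at most
\[
\frac{\lambda_kD^2}{T^2}+\frac{LD^2}{ST}+\frac{\sigma D}{\sqrt{ST}}+\frac{k\,\sigma_{\rm op}D}{\sqrt S\,T}.
\]
The last term is dominated by the third when $k\le\sqrt{rT}$, where $r=\sigma^2/\sigma_{\rm op}^2\ge1$ counts the directions in which the clients disagree. The server therefore removes the $\min\{T,\sqrt{rT}\}$ largest curvatures at no extra statistical cost. In this sense client diversity increases the benefit of anisotropy.

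Part (b) also extends the range of linear speedup. For $\sigma=0$, the guarantee for accelerated minibatch SGD stops improving at cohort size $\kappa^{1/2}$. That of FedCut improves until $S\approx\kappa^{(1+\beta)/(2+\beta)}$, which is optimal by part (c).

\section{Conclusion}
A server that sees only cohort averages can benefit from unknown anisotropy under client sampling and local gradient noise, while keeping the optimal statistical error up to logarithms. The round complexity is minimax optimal, up to logarithms, for overparameterized problems. Whether the factor $1+\nu$ in Theorem~\ref{thm:upper} can be removed remains open.

\appendix
\section{Proof for Theorem~\ref{thm:lower}}\label{app:lower}
We use the eigenbasis of $H$ and write $w_j$ for coordinates. It suffices to prove each term separately.

\paragraph{Curvature term}
Assume $k\le d$, since otherwise $\lambda_k=0$. Let $a=Dk^{-3/2}$, and draw $(\chi_j,o_j)$, $j\le k$, independently and uniformly from $\{\pm1\}\times\{1,\dots,k\}$. All clients have exact gradients of
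\[
F(w)=\lambda_ka\min_u\Big\{\varphi(u)+\frac{\norm{u-w}^2}{2a}\Big\},\qquad
\varphi(w)=\max\Big\{-ka,\ \max_{j\le k}(\chi_jw_j-o_ja)\Big\}.
\]
This function is convex and $\lambda_k$-smooth and depends only on the first $k$ coordinates, so both assumptions hold. Its minimum $-\lambda_kka^2$ is attained at $-ka\sum_j\chi_je_j$, which has norm $D$. Since $\varphi$ is $1$-Lipschitz, $F\ge\lambda_ka(\varphi-a/2)$. Hence
\begin{equation}\label{eq:gap}
\varphi(x)\ge-ka/2\quad\Longrightarrow\quad\delta(x)\ge\lambda_kka^2/4=\lambda_kD^2/(4k^2).
\end{equation}

We have $\norm{\nabla F}\le\lambda_ka$, so a local trajectory from $w$ stays within distance $a$ of $w$. The minimizers $u$ along it stay within distance $2a$ of $w$, and the same holds after deleting affine pieces from $\varphi$. The local updates are therefore determined by the pieces whose value at $w$ is at least $\varphi(w)-4a$.

Call $(j,\chi,o)$ a \emph{cell}, and call it \emph{true} if $(\chi,o)=(\chi_j,o_j)$. A \emph{probe} asks whether one cell is true. To answer a round at $w$, scan the cells in decreasing order of $\chi w_j-oa$. Probe each one, unless it was probed before or the true cell of its coordinate has been found. After reaching the first true cell, continue through all cells whose value is at most $4a$ lower. This determines the answer.

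Given earlier probes, each undiscovered true cell is uniform over the unprobed cells of its coordinate. A probe thus succeeds with probability at least $1/(2k)$, so reaching the first true cell takes at most $2k$ probes in expectation. The remaining window contains at most $10k$ cells. Treating the output $x$ as one more query, we use at most $12k(T+1)$ probes in expectation.

Suppose that $\varphi(x)<-ka/2$. Every coordinate has at least $k/2$ cells of value at least $-ka/2$ at $x$, and they all precede the first true cell. So each coordinate has either received $k/2$ probes, or had its true cell found within its first $k/2$ probes. The latter event has probability at most $1/4$. Therefore
\[
12k(T+1)\ge\frac{k^2}2\Big(\Pr[\varphi(x)<-ka/2]-\frac14\Big),
\]
and this probability is at most $1/2$. By \eqref{eq:gap}, some fixed instance gives the first term.

\paragraph{Rare clients}
For the remaining terms let $S<\infty$. Put $M=4ST$ and $L'=\min\{L,M\lambda_1\}$. One client has loss $\frac{L'}2(w_1\mp D)^2$, with a random sign, and the others have loss zero. With probability at least $3/4$ that client is never sampled, and then the output is independent of the sign. So $\delta(x)\ge L'D^2/(2M)$ with probability at least $3/8$.

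\paragraph{Noise at the optimum}
Let $(\bar\sigma,N)$ be $(\sigma_*,ST)$ or $(\sigma_l,ST\tau)$, with $\bar\sigma>0$. Choose a rational $q\in[q_0/2,q_0]$, where $q_0=\min\{1/(8\sqrt N),\lambda_1D/\bar\sigma\}$. Use the losses $\frac{q\bar\sigma}{2D}w_1^2-\bar\sigma\chi w_1$, where $\chi\in\{\pm1\}$ has mean $\pm q$. The signs $\chi$ are attached to clients in the first case and to data points in the second. Both assumptions hold with $w^*=\pm De_1$.

The server's observations are determined by its own randomness and $N$ independent signs. The two laws have KL divergence at most $4q^2N\le1/16$, and hence total variation less than $1/4$. For one of them, $\delta(x)\ge q\bar\sigma D/2$ with probability at least $3/8$. \qed

\section{Proof for Theorem~\ref{thm:upper}}\label{app:upper}
Write $\delta_\eps=\delta+\eps$ and $V=(12L+3\sigma^2/\eps)/S$.

\subsection{Responses and Log-concave Densities}
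The first lemma says that local SGD is an inexact oracle, in a sense close to that of \cite{dgn}.

\begin{lemma}\label{lem:oracle}
Let $\omega\le1$, let $g$ be a response at $w$, and let $\tilde g$ be the average of $b$ independent responses at $w$. Then
\begin{align}
F(u)&\ge F(w)+\ip{\bar g(w)}{u-w}-\omega\delta_\eps(w)\quad\text{for all }u,\label{eq:sub}\\
\E\norm{g-\bar g(w)}^2&\le V\delta_\eps(w),\label{eq:var}\\
\E\ip{\tilde g}{w^*-w}_+&\le\omega\eps+\sigma_{\rm op}\norm{w-w^*}/\sqrt{Sb}.\label{eq:margin}
\end{align}
\end{lemma}
\begin{proof}
Consider one sampled client with iterates $w_0=w,w_1,\dots$ and losses $f_k=f_i(\cdot,z_k)$. Put $\bar f=\frac1\tau\sum_{k<\tau}f_k$ and $g_i=\frac1\tau\sum_{k<\tau}\nabla f_k(w_k)$. Thus $g$ averages $S$ independent copies of $g_i$, and $a=\nabla\bar f(w^*)$. Define
\[
\Gamma(w)=\frac1\tau\sum_{k<\tau}\norm{\nabla f_k(w)}^2,\quad
B=\bar f(w)-\bar f(w^*)-\ip a{w-w^*},\quad
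\xi=\frac L{2\tau}\sum_{k<\tau}\norm{w_k-w}^2 .
\]
Then $B\ge0$, $\E B=\delta(w)$ and $\E\Gamma(w^*)\le\sigma_*^2+\sigma_l^2$. Smoothness and convexity give $\Gamma(w)\le2\Gamma(w^*)+4LB$.

Let $\rho^2=\eta_l^2\tau(\tau-1)L^2\le\omega\le1$. If $\tau\ge2$, then $\eta_l\le1/L$ and each gradient step is nonexpansive. Hence $\norm{w_k-w}\le\eta_l\sum_{j<k}\norm{\nabla f_j(w)}$, and $\norm{w_k-w}^2\le\eta_l^2k\tau\Gamma(w)$. If $\tau=1$, then $\xi=0$. In both cases
\[
\xi\le\frac{\rho^2\Gamma(w)}{4L}\le\rho^2B+\frac{\rho^2\Gamma(w^*)}{2L},\qquad \E\xi\le\omega\delta_\eps(w).
\]
Bound $f_k(u)$ from below and $f_k(w)$ from above by expanding at $w_k$. Averaging over $k$ gives
\[
\bar f(u)\ge\bar f(w)+\ip{g_i}{u-w}-\xi .
\]
Taking expectations proves \eqref{eq:sub}. Taking $u=w^*$ and using $\rho\le1$ gives
\[
\ip{g_i}{w^*-w}\le\ip a{w^*-w}+\rho^2\Gamma(w^*)/(2L).
\]
Averaging $Sb$ independent copies and using $\E a=0$ proves \eqref{eq:margin}. Finally, $\norm{g_i-\nabla\bar f(w)}^2\le2L\xi$ and $\norm{\nabla\bar f(w)-a}^2\le2LB$. Thus $\E\norm{g_i}^2\le3\sigma^2+12L\delta_\eps(w)$, which proves \eqref{eq:var}.
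\end{proof}

Call an estimate at $w$ \emph{accurate} if it is within $9\zeta$ of $\bar g(w)$, where $\zeta^2=V\delta_\eps(w)$. By the inequalities of Chebyshev and Hoeffding, more than half of the $\ell$ responses are within $3\zeta$ of $\bar g(w)$, except with probability $e^{-\ell/4}$. On that event the selected ball has radius at most $6\zeta$ and contains one of these responses. So an estimate is inaccurate with probability at most $e^{-\ell/4}$.

The density $p$ is always proportional to $e^{-\norm w^2/(2s^2)-U(w)}$ with $U$ convex and Lipschitz. The logarithmic Sobolev inequality for such densities~\cite{bl} and Herbst's argument give
\begin{equation}\label{eq:herbst}
\log\E_pe^{f-\E_pf}\le s^2\,\mathrm{Lip}(f)^2/2\qquad\text{for every Lipschitz }f.
\end{equation}
In particular $\Sigma\preceq s^2I$. Linear images of $p$ are log-concave. A real log-concave variable $Y$ with mean $0$ and variance $1$ has density at most $1$, and satisfies $\Pr[Y\ge0]\ge1/e$ and $\Pr[|Y|>t]\le e^{1-t}$~\cite[Section~5]{lv}.

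\begin{lemma}\label{lem:lc}
For such a variable $Y$,
\[
\log\E e^{tY}\le10t^2\quad(|t|\le\tfrac12),\qquad
\log\E e^{-2(Y+r)_+}\le-\frac r{200}-\frac1{2000}\quad(r\in\R).
\]
\end{lemma}
\begin{proof}
The tail bound gives $\E e^{|Y|/2}\le2\sqrt e$. Comparing power series, $\E e^{tY}-1\le4t^2(\E e^{|Y|/2}-1)\le10t^2$.

For $r\le-1/10$ the second claim is trivial, since its right side is nonnegative. Let $r\ge-1/10$. We have $\Pr[Y\ge1/5]\ge1/e-1/5>1/6$, so the left side is at most $-(1-e^{-1/5})/6\le-0.03$. Since $2(Y+r)_+\ge(Y+r)/2$, it is also at most $1.2-r/2$. Combine these two bounds with weights $0.99$ and $0.01$.
\end{proof}

\subsection{Progress in One Iteration}
Let $\lambda$ attain the minimum in $\cK$, and let $\iota>0$ be a small absolute constant. For $C$ large enough, the hypotheses imply
\begin{equation}\label{eq:cond}
\frac{VD^2}\eps\le\iota^2K,\quad \frac{\lambda D^2}\eps\le\iota^2K^2,\quad \omega\le\frac\iota K,\quad \nu\le\iota b,\quad m\ge2d_H(\lambda),\quad K\ge1+\log_2\kappa .
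\end{equation}
In this subsection the constants in $O(\cdot)$ do not depend on $\iota$, and $\iota$ is taken small enough for the finitely many comparisons below. Let $q=\mathcal N(w^*,P)$, let $j$ count the shrink steps so far, and define
\[
\Psi=A\delta(x)+\KL(q\,\|\,p)+(m-j).
\]
Initially $\Psi\le m/2+m/2+m=2m$.

The objective in \textsc{Project} is coercive because $p$ has full support. Its optimality condition gives $\norm\mu\le D$ after the call. The call changes the KL term by $\ip\vartheta{w^*}+\log\E_pe^{-\ip\vartheta w}$. This is at most the minimum of the objective, and hence at most $0$. We may therefore ignore \textsc{Project} when bounding increases of $\Psi$.

Since $P\preceq s^2I$, we have $\norm h\le s/\sqrt b\le D$. The point $y'$ is a convex combination of $x$ and $\mu-(1+\alpha/A)h$, and $\alpha\le A$. By induction, $x$, $y$ and $y'$ have norm at most $3D$. The definitions also give
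\begin{equation}\label{eq:id}
\gamma A(y-x)=\eta(\mu-y),\quad \gamma A(y-y')=\eta h,\quad \eta\le\gamma A,\quad \eta^2\le\alpha_0\gamma A,\quad \eta\le\frac1{b\eps}.
\end{equation}

Let the \emph{cost} of an iteration be $1+b$ if it calls \textsc{Cut}, and $1$ otherwise.

\begin{lemma}\label{lem:step}
Suppose that the current iteration and all earlier ones start with $A\delta(x)\le30m$ and have accurate estimates. Then $j\le m$ after the iteration. Conditionally on the past and on the current estimates,
\[
\E\big[\Psi^+-\Psi+\theta^2\,\mathrm{cost}\big]\le23\theta^2\cdot\mathbf 1\{\text{advance}\},
\]
where $\Psi^+$ is the value after the iteration.
\end{lemma}
\begin{proof}
Put $\bar g=\bar g(y)$ and
\[
W=\gamma A\delta_\eps(y),\qquad R=\eta\ip{\bar g}{\mu-y},\qquad \cE=\eta s\norm{\hat g-\bar g}.
\]

\emph{Size of the errors.}
Since $\alpha_0s^2=D^2/(\eps K^2)$, \eqref{eq:cond} and \eqref{eq:id} give
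\begin{equation}\label{eq:noise}
\eta^2s^2V\delta_\eps(y)\le\iota^2W/K,\qquad \cE^2\le81\iota^2W/K .
\end{equation}
By \eqref{eq:sub} with $u=x$,
\begin{equation}\label{eq:move}
\gamma A(\delta(y)-\delta(x))\le R+\omega W .
\end{equation}
We have $\eta\ip{\hat g}{\mu-y}\le m$, $A\eps\le m$ and $|R-\eta\ip{\hat g}{\mu-y}|\le4\sqrt m\,\cE$. Thus $(1-\omega)W\le32m+36\iota\sqrt W$. Using $m/K=1/b=10^{14}\theta^2$, we obtain
\begin{equation}\label{eq:small}
W=O(m),\quad \omega W=O(\iota\theta^2),\quad \cE=O(\iota\theta),\quad \eta^2s^2\E\norm{g-\hat g}^2=O(\iota^2\theta^2).
\end{equation}
The last bound uses \eqref{eq:var} and \eqref{eq:noise}. It holds for a fresh response $g$ and for an average of fresh responses.

\emph{Effect of a tilt.}
A tilt changes the KL term by $\eta\ip g{w^*-\mu}+\log\E_pe^{-\eta\ip g{w-\mu}}$. By \eqref{eq:sub} with $u=w^*$, the first summand has mean at most $-R-\eta\delta(y)+\omega W$. For the second, write $g=\hat g+(g-\hat g)$ and apply Cauchy--Schwarz. Since $\eta v\le\theta$, Lemma~\ref{lem:lc} and \eqref{eq:herbst} bound it by $20\theta^2+\eta^2s^2\norm{g-\hat g}^2$. Therefore
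\begin{equation}\label{eq:tilt}
\E[\KL^+-\KL]\le-R-\eta\delta(y)+21\theta^2 .
\end{equation}

\emph{Advance.}
Here $\gamma=1$, so \eqref{eq:move} shows that $A\delta(x)$ increases by at most $R+\omega W+\eta\delta(y)$. Adding \eqref{eq:tilt} gives $\E[\Psi^+-\Psi]\le22\theta^2$.

\emph{Retreat.}
Here $R\ge m-4\sqrt m\,\cE\ge1/2$, so \eqref{eq:tilt} gives $\E[\Psi^+-\Psi]\le-\theta^2$.

In the three remaining cases $\eta v=\theta$.

\emph{Cut.}
By convexity and \eqref{eq:move}, $A\delta(x)$ increases by at most $R+\omega W$. Suppose that \textsc{Cut} is called, and let $\varsigma=s\norm{\tilde g-\hat g}/v$. Then $\E\varsigma^2=O(\iota^2)$ by \eqref{eq:small}. The KL term changes by
\[
\E_q\ip{\tilde g}{w-y}_+/v+\log\E_pe^{-\ip{\tilde g}{w-y}_+/v}.
\]
The first summand is at most $(\ip{\tilde g}{w^*-y}_++\norm{\tilde g}_P)/v$, and $\norm{\tilde g}_P/v\le10^{-5}+\varsigma$. By \eqref{eq:id}, $1/v\le10^7/(\sqrt b\,\eps)$. Hence \eqref{eq:margin} gives
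\[
\E\ip{\tilde g}{w^*-y}_+/v\le10^7(\omega+4\nu/b)=O(\iota).
\]
For the second summand, write $\ip{\tilde g}{w-y}/v=Y+r+X$ with
\[
Y=\ip{\hat g}{w-\mu}/v,\qquad r=\ip{\tilde g}{\mu-y}/v,\qquad X=\ip{\tilde g-\hat g}{w-\mu}/v .
\]
Under $p$, the variable $Y$ is log-concave with mean $0$ and variance $1$. Also $(Y+r+X)_+\ge(Y+r)_+-|X|$. By Cauchy--Schwarz, Lemma~\ref{lem:lc} and \eqref{eq:herbst}, the summand is at most
\[
\tfrac12\log\E_pe^{-2(Y+r)_+}+\tfrac12\log\E_pe^{2|X|}\le-\frac r{400}-\frac1{4000}+\varsigma+\varsigma^2 .
\]
Since $\E r=R/\theta$, the terms containing $R$ cancel:
\[
\E[\Psi^+-\Psi]\le R+\omega W+400\theta\Big(-\frac R{400\theta}-\frac1{4000}+10^{-5}+O(\iota)\Big)\le-\frac\theta{20}.
\]
This suffices, because $\theta^2\E[\mathrm{cost}]=\theta^2+400\theta^3b\le\theta/20$.

\emph{The second estimate.}
In the last two cases,
\begin{equation}\label{eq:gh}
\eta\ip{\hat g}h=\eta\norm{\hat g}_P/\sqrt b\ge100\theta^2 .
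\end{equation}
Put $\bar g'=\bar g(y')$, $W'=\gamma A\delta_\eps(y')$ and $\cE'=\eta s\norm{\hat g'-\bar g'}$. As in \eqref{eq:noise}, $\cE'^2\le81\iota^2W'/K$. By \eqref{eq:sub} at $y'$ with $u=y$,
\begin{equation}\label{eq:probe}
W'-W\le-\eta\ip{\hat g'}h+\cE'/\sqrt b+\omega W' .
\end{equation}
It follows that $W'=O\big(m+(-\eta\ip{\hat g'}h)_+\big)$.

\emph{Descend.}
Now $\eta\ip{\hat g'}h\ge50\theta^2$. So $W'=O(m)$, and \eqref{eq:probe} gives $W'-W\le-49\theta^2$. By convexity and \eqref{eq:move}, $A\delta(x)$ increases by at most $R+\omega W-49\theta^2$. Adding \eqref{eq:tilt} gives $\E[\Psi^+-\Psi]\le-\theta^2$.

\emph{Shrink.}
The new matrix satisfies $P^+\preceq P$ and $\det P^+=\frac12\det P$. Since $-\log p$ is convex, Jensen's inequality shows that $\E_q[-\log p]$ does not increase. The entropy of $q$ decreases by $\frac12\log2$. Hence $\Psi^+-\Psi\le\frac12\log2-1\le-\theta^2$.

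It remains to bound $j$. Let $J=\ip uh$. The failed test and \eqref{eq:gh} give $J\ge50\theta^2$, so $1/b=O(J)$. Since $\norm h_{P^{-1}}=1/\sqrt b$, we have $\norm u_P^2\ge bJ^2$, and so $J=O(\norm u_P^2)$. Also $-\eta\ip{\hat g'}h\le J$. Thus $(W+W')/K=O(J)$ and $\cE+\cE'=O(\iota\sqrt J)$. For $\bar u=\eta(\bar g-\bar g')$, this gives $\ip{\bar u}h_+=O(J)$.

Put $\chi=\ip{\bar g-\bar g'}{y-y'}_++\omega\delta_\eps(y)+\omega\delta_\eps(y')$. Both $z=\bar g$ and $z=\bar g'$ satisfy
\[
F(w)\ge F(y)+\ip z{w-y}-\chi\qquad\text{for all }w.
\]
For $\bar g$ this is \eqref{eq:sub}. For $\bar g'$, apply \eqref{eq:sub} at $y'$ and then bound $F(y')$ by \eqref{eq:sub} at $y$. Taking $w=y+H^{-1}(z-\nabla F(y))$ and using Assumption~\ref{as:H} yields $\norm{z-\nabla F(y)}_{H^{-1}}^2\le2\chi$. By \eqref{eq:id},
\[
\norm{\bar u}^2_{H^{-1}}\le8\eta^2\chi\le8\alpha_0\big(\ip{\bar u}h_++\omega W+\omega W'\big)=O(\alpha_0J).
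\]
Let $Q$ have the eigenvectors of $H$ and eigenvalues $s^{-2}\max\{1,\lambda_i/\lambda\}$. Then $Q^{-1}\preceq s^2I$ and $Q^{-1}\preceq s^2\lambda H^{-1}$. Since $s^2\lambda\alpha_0\le\iota^2$,
\[
\norm u_{Q^{-1}}\le s\sqrt\lambda\,\norm{\bar u}_{H^{-1}}+\cE+\cE'=O(\iota\sqrt J)\le\norm u_P/\sqrt6 .
\]
This holds at every shrink so far. Hence $P^{-1}\preceq Q+\sum_{i\le j}z_iz_i^\top$ after $j$ shrinks, with $\norm{z_i}_{Q^{-1}}^2\le1/6$. Taking determinants,
\[
j\log2=\log\det(s^2P^{-1})\le\log\det(s^2Q)+j/6=d_H(\lambda)+j/6 .
\]
Therefore $j\le2d_H(\lambda)\le m$.
\end{proof}

\subsection{Completing the Proof}
While $A<\alpha_0$, each advance doubles $A$. This happens at most $1+\log_2\kappa\le K$ times. Afterwards each advance increases $\sqrt{A/\alpha_0}$ by at least $\sqrt2-1$, and the algorithm stops once this quantity reaches $K$. So there are at most $4K$ advances. Define
\[
\mathcal M=\Psi+\theta^2(\text{total cost so far})+23\theta^2(4K-\text{number of advances so far}).
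\]
Initially $\mathcal M\le2m+92\theta^2K\le3m$.

Freeze $\mathcal M$ as soon as it reaches $30m$, the algorithm stops, or an estimate is inaccurate. In the last case, discard the increment of that iteration. By induction using Lemma~\ref{lem:step}, every term of $\mathcal M$ is nonnegative and the frozen process is a supermartingale. Ville's inequality shows that it reaches $30m$ with probability at most $1/10$.

At most $30m/\theta^2$ iterations start before freezing. One of their estimates is inaccurate with probability at most $(60m/\theta^2)e^{-\ell/4}\le1/10$. So with probability at least $4/5$ the algorithm stops with $\mathcal M<30m$. At that time $A\ge m/\eps$, and hence $\delta(x)\le30\eps$. The total cost is at most $30m/\theta^2=O(K)$, and the number of rounds is at most $2\ell+1=O(\log(2K))$ times the cost. \qed

\section{Proof for Corollary~\ref{cor}}\label{app:cor}
Since $b=O(1+n)=O(\cK)$, rounding $C^2\cK$ up to a multiple of $b$ gives $K=O(\cK)$.

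(a) Take $\lambda=\max\{\lambda_k,\eps/D^2\}$. Fewer than $k$ eigenvalues exceed $\lambda$, and each contributes at most $\log\kappa$ to $d_H(\lambda)$.

(b) For real $t>0$ we have $d_H(Lt^{-\beta})\le\beta\sum_{j\ge1}\log_+(t/j)\le\beta t$. So the minimum in $\cK$ is at most $\beta(1+\nu)t+\sqrt\kappa\,t^{-\beta/2}$. Choosing $t=(\sqrt\kappa/(1+\nu))^{2/(2+\beta)}$ gives the first bound, which also absorbs $\log(2\kappa)$. The second follows from $\nu\le\sqrt n$ and Young's inequality,
\[
\kappa^{\frac1{2+\beta}}n^{\frac\beta{4+2\beta}}\le\kappa^{\frac2{4+\beta}}+n .
\]

(c) If $T$ rounds suffice, the lower bound in Theorem~\ref{thm:lower} is at most $30\eps$. For $\eps\le c\lambda_1D^2$ with $c$ small, this forces $\kappa/S+n=O(T)$. It also forces $\sqrt{\lambda_kD^2/\eps}=O(T)$ for $k=96(T+1)$. If $n\le1$, then $\nu\le1$, and part (a) gives $\cK=O(T\log(2\kappa))$. \qed

\section{Limitations}
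Theorem~\ref{thm:upper} concerns a new server rule, and does not show that FedDuA itself converges under sampling. Our comparison with FedDuA is in the worst case over a Euclidean ball, whereas its bound depends on the trajectory. For $\tau>1$ we need a smaller local learning rate than \cite{feddua} allows. The guarantee holds with constant probability and needs bounds on $L$, $D$ and the noise.

We count only communication rounds and assume exact computations with the density $p$. These involve integrals over the span of the observed responses, so the server does much more work than in FedDuA. The absolute constants are very large, and we report no experiments. Finally, for the spectrum $Lj^{-\beta}$, the upper and lower bounds can differ by a polynomial factor when $1\ll n\ll\kappa^{2/(4+\beta)}$.

\end{document}
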